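\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\Pj}{{\cal P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Zigzagging of the Projected Gradient Method\\ on Nearly Flat Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:}
We determine how much convexity can improve the $O(1/\sqrt N)$ bound on the step length of the projected gradient method on Hadamard manifolds. The main tool is a family of nearly flat manifolds on which the method approximates Euclidean mirror descent over any finite horizon. For convex objectives with $L$-Lipschitz gradient and stepsize $\alpha\le1/L$, we show that the worst-case number of steps of length at least $\eps\le D/2$ is $\min\{\alpha\Delta/\eps^2,\sqrt\zeta D/\eps\}$, up to absolute constants and rounding, already in dimension three. Here $\Delta$ is the initial gap, $D$ is the diameter of the feasible set, and $\zeta=1+\alpha G\sqrt\kappa$ combines a gradient bound $G$ with a lower curvature bound $-\kappa$. On surfaces and in constant curvature, $\sqrt\zeta$ can be replaced by a curvature-free logarithm. If the gradient may be large, the general nonconvex bound is sharp for $\alpha\le 1/L$, constant included. This holds even when the curvature is arbitrarily small and the objective has condition number one on a feasible set barely wider than one step. A second construction, at large scale, gives the same constant on $3\times3$ positive definite matrices, and the exact asymptotic constant for a backtracking variant.\\\\
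\noindent
{\bf Keywords:} Hadamard manifolds; projected gradient method; lower bounds; mirror descent.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Let $\M$ be a finite-dimensional Hadamard manifold, $C\subset\M$ a closed geodesically convex set, and $f:\M\to\R$ a $C^1$ function. The simplest first-order method for the problem
\begin{equation}\label{eq:prob}
f^*:=\min\{f(p):\ p\in C\}
\end{equation}
is the projected gradient iteration
\begin{equation}\label{eq:pg}
p_{k+1}=\Pj_C\bigl(\exp_{p_k}(-\alpha\grad f(p_k))\bigr),\qquad p_0\in C .
\end{equation}
Put $d_k:=d(p_k,p_{k+1})$ and $\Delta:=f(p_0)-f^*$. Ferreira, Gon\c calves, Gonz\'alez and Louzeiro \cite{FGGL} proved that, if $\grad f$ is $L$-Lipschitz on $C$ and $0<\alpha<2/L$, then
\begin{equation}\label{eq:source}
\min_{0\le k\le N}d_k^2\le\frac{\Delta}{(N+1)\Gamma},\qquad \Gamma:=\frac1\alpha-\frac L2 .
\end{equation}
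They obtained a similar estimate for a backtracking variant, and they list sharper complexity bounds as a topic for further work.

Euclidean experience suggests that there is much room for improvement. In $\R^n$, with a globally Lipschitz gradient and $\alpha=1/L$, the constant in \eqref{eq:source} is not optimal. If $f$ is convex and $C$ has diameter $D$, only $O(D/\eps)$ steps can have length at least $\eps$. If the Hessian of $f$ is $\alpha^{-1}I$, one step solves the problem. We show that all three improvements fail on general Hadamard manifolds of dimension three, however small the curvature, and we measure the failure. Write
\[
N_\eps:=\#\{k:\ d_k\ge\eps\}.
\]
Our contributions are the following.

\begin{itemize}
\item Consider finitely many steps of mirror descent on $\R^n$ with kernel $|x|^2/2+\Psi(x)$, where $\Psi\ge0$ is smooth and convex with bounded Hessian. Iteration \eqref{eq:pg} reproduces them to any accuracy on an $(n+1)$-dimensional Hadamard manifold of arbitrarily small curvature (Theorem~\ref{th:mirror}).

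\item Let $f$ be convex on $C$ and $\alpha\le1/L$. Suppose that $\|\grad f\|\le G$ on $C$ and that the curvature is at least $-\kappa$, and put $\zeta=1+\alpha G\sqrt\kappa$. For $\eps\le D/2$, the worst-case value of $N_\eps$ lies between $\lfloor Q/20\rfloor$ and $4Q$, where
\[
Q=\min\bigl\{\alpha\Delta/\eps^2,\ \sqrt\zeta\,D/\eps\bigr\}.
\]
The upper bound is essentially known. The lower bound is new and holds in dimension three (Theorem~\ref{th:zeta}).

\item Dimension three is the first in which this happens. On every Hadamard surface, and in constant curvature in every dimension, the same problems satisfy $N_\eps\le1+5(D/\eps)\log^+(2\alpha\Delta/\eps^2)$ (Theorem~\ref{th:surf}).

\item With no bound on $G$, estimate \eqref{eq:source} is sharp for every $N$ and every $\alpha\le1/L$. For $1/L<\alpha<2/L$, the sharp denominator is $N\Gamma+1/(2\alpha^2L)$. The examples have arbitrarily small curvature, a globally $L$-Lipschitz gradient, condition number one on $C$, and a feasible set barely wider than one step (Theorem~\ref{th:exact}).

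\item The same constant is sharp on the fixed manifold of $3\times3$ symmetric positive definite (SPD) matrices, with condition number arbitrarily close to one on $C$. These examples use long steps, and their gradient is controlled only on $C$. They also give the exact asymptotic constant of the backtracking method of \cite{FGGL} (Theorems~\ref{th:spd} and~\ref{th:back}).
\end{itemize}
All our lower bounds concern the two methods of \cite{FGGL}, not arbitrary algorithms, and the instances depend on the horizon. As in \cite{FGGL}, convexity of $f$ means convexity on $C$.

\medskip\noindent
{\bf Related work.} The methods of \cite{FGGL} were first analyzed on hyperbolic space forms in \cite{BFNZ}. For strongly convex objectives, Mart\'inez-Rubio et al.\ \cite{MRCP} proved a linear rate for \eqref{eq:pg} that degrades with $\zeta$. The closest upper bound for convex objectives is due to Bergmann, Jasa, John and Pfeffer \cite[Theorem~4.6 and the proof of Theorem~4.8]{BJJP}, who build on \cite{RMP}. It gives $O(\sqrt\zeta D/\eps)$ iterations for the step length, and we know of no earlier matching example. In Euclidean space, the order $\eps^{-2}$ is sharp for nonconvex gradient descent \cite{CGT}, and exact constants are given in \cite{AKZ,RGP}. The oracle lower bounds of \cite{CB,Cri} apply to whole classes of algorithms, but curvature affects them only when the domain is large compared with the curvature scale. Our three-dimensional feasible sets can be arbitrarily small on that scale.

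Our first construction adapts the classical representation of Newtonian trajectories as geodesics in one more dimension, due to Eisenhart \cite{Eis}. That nearly nonsmooth kernels are the worst case for Bregman methods was observed by Dragomir et al.\ \cite{DTAB}. The known link between mirror descent and Hessian metrics \cite{RM,GWS} is of a different kind from ours. Here the feasible set is flat, and the kernel is encoded in the curvature outside it.

Section~\ref{sec:prel} fixes notation and recalls the methods. Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:mirror} constructs the nearly flat manifolds, and Section~\ref{sec:three} uses them to prove the three-dimensional lower bounds. Section~\ref{sec:spd} treats SPD matrices, and Section~\ref{sec:conc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prel}

We refer to \cite{Sakai} for Riemannian geometry. The geodesic from $p$ to $q$ is $\gamma_{pq}:[0,1]\to\M$, parallel transport along it is $P_{pq}$, and $\log_p=\exp_p^{-1}$. Euclidean norms and derivatives are written $|\cdot|$ and $\nabla$, and $\log^+=\max\{\log,0\}$. We always assume that \eqref{eq:prob} has a solution $p^*$. The smoothness hypothesis is
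\begin{itemize}
\item[{\bf (A1)}] $\|P_{pq}\grad f(p)-\grad f(q)\|\le L\,d(p,q)$ for all $p,q\in C$, where $L>0$.
\end{itemize}
It holds if $\|\hess f\|\le L$ on $C$.

The first inequality below is the usual comparison inequality. The second is the trigonometric bound of Zhang and Sra \cite{ZS}, combined with $r\coth r\le1+r$.

\begin{lemma}\label{le:cos}
Let $p,q,y\in\M$ and put $E:=d^2(q,y)-d^2(p,y)+2\ip{\log_pq}{\log_py}$. Then $E\ge d^2(p,q)$. If the sectional curvature is at least $-\kappa$, then also $E\le(1+\sqrt\kappa\,d(p,y))\,d^2(p,q)$.
\end{lemma}

\subsection{Metric projection and the two methods}

A point $z\in C$ equals $\Pj_C(y)$ if and only if
\begin{equation}\label{eq:proj}
\ip{\log_zy}{\log_zq}\le0\qquad\forall\,q\in C.
\end{equation}
We use two estimates from \cite[Section~2]{FGGL}.

\begin{lemma}\label{le:basic}
Assume {\bf (A1)}. Let $p\in C$, $t>0$, $z=\Pj_C(\exp_p(-t\grad f(p)))$ and $v=\log_pz$. Then, for $s\in[0,1]$,
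\[
\|v\|^2\le-t\ip{\grad f(p)}{v},\qquad
f(\gamma_{pz}(s))\le f(p)+s\ip{\grad f(p)}{v}+\frac L2s^2\|v\|^2 .
\]
\end{lemma}

The \emph{constant step size method} is \eqref{eq:pg}. The \emph{backtracking method} has parameters $\rho,\beta\in(0,1)$, $0<t_{\min}\le t_{\max}$ and $\lambda^\star\in(0,1]$. At iteration $k$ it picks any $t_k\in[t_{\min},t_{\max}]$ and $\bar\lambda_k\in[\lambda^\star,1]$, and sets
\begin{equation}\label{eq:relaxed}
z_k=\Pj_C\bigl(\exp_{p_k}(-t_k\grad f(p_k))\bigr),\qquad p_{k+1}=\gamma_{p_kz_k}(\lambda_k).
\end{equation}
Here $\lambda_k$ is the first $s$ in the list $\bar\lambda_k,\beta\bar\lambda_k,\beta^2\bar\lambda_k,\dots$ for which
\begin{equation}\label{eq:armijo}
f(\gamma_{p_kz_k}(s))\le f(p_k)+\rho s\ip{\grad f(p_k)}{\log_{p_k}z_k}.
\end{equation}
A run that reaches a stationary point is continued as a constant sequence.

\subsection{SPD manifold}\label{sec:prelspd}

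Let $\mathbb P^3$ be the set of $3\times3$ SPD matrices with the metric $\ip UV_X=\operatorname{tr}(X^{-1}UX^{-1}V)$; see \cite{Bhatia}. Congruences are isometries, and
\[
\exp_X(X^{1/2}YX^{1/2})=X^{1/2}\Exp(Y)X^{1/2},\qquad d(X,X')=\|\Log(X^{-1/2}X'X^{-1/2})\|_F ,
\]
where $\Exp$ and $\Log$ are the matrix exponential and logarithm. For $x\in\R^3$ and a symmetric matrix $W$ with zero diagonal, put
\[
\Theta(x,W):=Z^{1/2}\Exp(W)Z^{1/2},\qquad Z:=\Exp(\diag x).
\]
The map $\Theta(\cdot,0)$ is an isometry of $\R^3$ onto a totally geodesic flat. The map $\Theta$ is the normal exponential map of this flat, so it is a diffeomorphism onto $\mathbb P^3$.

The fields $Z\mapsto Z^{1/2}YZ^{1/2}$, with $Y$ fixed, are parallel along the flat, and the curves $s\mapsto\Theta(x,sW)$ are geodesics. Hence all Christoffel symbols of the chart $\Theta$ vanish at $W=0$. At such points the Riemannian gradient and Hessian are the Euclidean ones for the norm $\|\diag x+W\|_F$.

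%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper Bounds}\label{sec:upper}

\subsection{Constant step size}

Write $e_k:=f(p_k)-f^*$ and
\[
\Gamma_*:=\max_{0\le s\le1}\Bigl(\frac s\alpha-\frac{Ls^2}2\Bigr)=
\begin{cases}\Gamma,&\alpha\le1/L,\\ 1/(2\alpha^2L),&\alpha>1/L.\end{cases}
\]
The first statement is \eqref{eq:source} with a more careful last step.

\begin{proposition}\label{pr:general}
Assume {\bf (A1)} and $0<\alpha<2/L$. Then $e_k-e_{k+1}\ge\Gamma d_k^2$ for all $k$, and
\[
(N\Gamma+\Gamma_*)\min_{0\le k\le N}d_k^2\le\Delta\qquad\forall\,N\ge0 .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{le:basic} gives $f(\gamma_{p_kp_{k+1}}(s))\le f(p_k)-(s/\alpha-Ls^2/2)d_k^2$. Take $s=1$ for $k<N$, take the maximizing $s$ for $k=N$, and add.
\end{proof}

The next proposition restates the argument of \cite{BJJP} with the constants that we need.

\begin{proposition}\label{pr:convex}
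Assume {\bf (A1)} and $0<\alpha\le1/L$. Let $f$ be convex on $C$, with $\diam C\le D$ and $\|\grad f\|\le G$ on $C$. If the sectional curvature is at least $-\kappa$ and $1+\alpha G\sqrt\kappa\le\zeta$, then
\[
N_\eps\le\min\bigl\{2\alpha\Delta/\eps^2,\ 4\sqrt\zeta\,D/\eps\bigr\}.
\]
\end{proposition}

\begin{proof}
The first bound follows from $\Gamma\ge1/(2\alpha)$. For the second, let $y=\exp_{p_k}(-\alpha\grad f(p_k))$ and $q=\gamma_{p_kp^*}(s)$, with $s\in[0,1]$. Since $d(p_{k+1},y)\le d(q,y)$, Lemma~\ref{le:cos} and convexity give
\[
d_k^2+2\alpha\ip{\grad f(p_k)}{\log_{p_k}p_{k+1}}\le\zeta s^2D^2-2\alpha se_k .
\]
By Lemma~\ref{le:basic}, it follows that $e_{k+1}\le(1-s)e_k+\zeta s^2D^2/(2\alpha)$. With $s=2/(k+2)$, induction yields $e_k\le2\zeta D^2/(\alpha(k+2))$ for $k\ge1$.

If $N_\eps=1$, the claim holds because $\eps\le D$. If $N_\eps\ge2$, put $m=\lfloor N_\eps/2\rfloor$. At least $N_\eps-m$ steps of length at least $\eps$ have index at least $m$, so $(N_\eps-m)\eps^2\le2\alpha e_m$. Therefore $N_\eps^2/4\le(N_\eps-m)(m+2)\le4\zeta D^2/\eps^2$.
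\end{proof}

When every triangle lies in a totally geodesic surface, $\zeta$ can be removed.

\begin{theorem}\label{th:surf}
Let $\M$ be a Hadamard manifold that has dimension two or constant curvature. Assume {\bf (A1)} and $0<\alpha\le1/L$. If $f$ is convex on $C$ and $\diam C\le D$, then
\[
N_\eps\le1+\frac{5D}\eps\,\log^+\frac{2\alpha\Delta}{\eps^2}.
\]
\end{theorem}

\begin{proof}
Fix $k$ with $d_k>0$. Write $p=p_k$, $p'=p_{k+1}$, $w=-\alpha\grad f(p)$, $y=\exp_pw$ and $u=d_k^{-1}\log_pp'$. By Lemma~\ref{le:basic}, $\delta:=\ip wu\ge d_k$. We claim that
\begin{equation}\label{eq:claim}
\|P_{pp'}w-c\log_{p'}y\|\le\delta\qquad\text{for some }c\ge0 .
\end{equation}
If $y$ lies on the complete geodesic through $p$ and $p'$, take $c=0$. Otherwise the three points lie in a complete totally geodesic surface, which that geodesic divides into two sides. The vectors $P_{pp'}w$ and $\log_{p'}y$ are tangent to the surface and point into the side containing $y$. Let $\theta$ and $\theta'$ be their angles with $P_{pp'}u$.

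The triangle $pp'y$ has angle $\theta$ at $p$ and angle $\pi-\theta'$ at $p'$. Its angle sum is at most $\pi$, so $\theta\le\theta'$. By \eqref{eq:proj}, $\theta'\le\pi/2$. Thus the distance from $P_{pp'}w$ to the ray through $\log_{p'}y$ is $\|w\|\sin(\theta'-\theta)\le\|w\|\cos\theta=\delta$. This proves \eqref{eq:claim}.

Convexity, {\bf (A1)}, \eqref{eq:proj} and \eqref{eq:claim} now give
\[
\alpha e_{k+1}\le\ip{-\alpha\grad f(p')}{\log_{p'}p^*}\le(\delta+\alpha Ld_k)D\le2\delta D .
\]
Lemma~\ref{le:basic} gives $e_k-e_{k+1}\ge\delta d_k/\alpha-Ld_k^2/2\ge\delta d_k/(2\alpha)$. Hence
\[
e_k\ge\Bigl(1+\frac{d_k}{4D}\Bigr)e_{k+1}.
\]
Suppose that $N_\eps\ge1$, so that $\eps\le D$. The number $N_\eps$ is finite by Proposition~\ref{pr:general}. At the last index $k$ with $d_k\ge\eps$,
\[
\frac{\eps^2}{2\alpha}\le e_k\le\Delta\Bigl(1+\frac\eps{4D}\Bigr)^{-(N_\eps-1)} .
\]
The result follows because $\log(1+\eps/(4D))\ge\eps/(5D)$.
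\end{proof}

\subsection{Backtracking step size}

Put $\lambda_c:=2(1-\rho)/(Lt_{\max})$ and
\begin{align*}
{\cal A}&:=\bigl\{\beta^\ell\bar\lambda:\ \bar\lambda\in[\lambda^\star,1],\ \ell\in\{0,1,\dots\},\ \text{and }\ell=0\text{ or }\beta^{\ell-1}\bar\lambda>\lambda_c\bigr\},\\
c_*&:=\inf_{\lambda\in{\cal A}}\ \max\Bigl\{\frac{\rho\lambda}{t_{\max}},\ \frac\lambda{t_{\max}}-\frac{L\lambda^2}2\Bigr\}.
\end{align*}
The constant used in \cite{FGGL} is $\rho\min\{\lambda^\star,\beta\lambda_c\}/t_{\max}$. It is at most $c_*$, so $c_*>0$.

\begin{proposition}\label{pr:back}
Under {\bf (A1)}, the backtracking method satisfies $(N+1)c_*\min_{k\le N}d^2(p_k,z_k)\le\Delta$.
\end{proposition}

\begin{proof}
By Lemma~\ref{le:basic}, every $s\le\min\{1,\lambda_c\}$ satisfies \eqref{eq:armijo}. Hence $\lambda_k\in{\cal A}$. By \eqref{eq:armijo} and Lemma~\ref{le:basic},
\[
f(p_k)-f(p_{k+1})\ge\max\Bigl\{\frac{\rho\lambda_k}{t_k},\ \frac{\lambda_k}{t_k}-\frac{L\lambda_k^2}2\Bigr\}d^2(p_k,z_k)\ge c_*\,d^2(p_k,z_k).
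\]
Sum over $k\le N$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mirror Descent on Nearly Flat Hadamard Manifolds}\label{sec:mirror}

We place a weakly curved layer above a Euclidean half-space. A long gradient step crosses the layer on its way out, and the projection crosses it again on its way back. Each crossing deflects a geodesic by an amount proportional to $\nabla\Psi$ at its foot. The two deflections become the two kernel terms of a mirror step.

\subsection{The manifolds}

Fix a smooth function $\Psi:\R^n\to[0,\infty)$ with $0\preceq\nabla^2\Psi\preceq\Lambda I$, and a number $\tau\in(0,1/2]$. Choose a smooth function $\chi$, compactly supported in $(0,\tau)$, with
\[
0\le\chi\le4/\tau,\qquad\int(1-\sigma)\chi(\sigma)\,d\sigma=1 .
\]
Then $\int\chi\le2$. Let $A$ be the solution of $A''=\chi$ that vanishes on $(-\infty,0]$. Thus $A\ge0$ and $A(1)=1$.

The map $X_\sigma(z):=z+A(\sigma)\nabla\Psi(z)$ is the gradient of a $1$-strongly convex function. It is therefore a diffeomorphism of $\R^n$ with a $1$-Lipschitz inverse, and this inverse is smooth in $\sigma$ as well. Define
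\[
U(x,\sigma):=\chi(\sigma)\Bigl(\Psi(z)+\frac{A(\sigma)}2|\nabla\Psi(z)|^2\Bigr),\qquad z=X_\sigma^{-1}(x).
\]
The bracket is the Moreau envelope of $\Psi$ with parameter $A(\sigma)$. Its gradient in $z$ is $(I+A\nabla^2\Psi)\nabla\Psi$. Hence
\begin{equation}\label{eq:U}
\nabla_xU(X_\sigma(z),\sigma)=\chi(\sigma)\nabla\Psi(z),\qquad
0\preceq\nabla_x^2U=\chi\,\nabla^2\Psi\,(I+A\nabla^2\Psi)^{-1}\preceq\chi\Lambda I .
\end{equation}
For $R>0$, let $\M_R$ be $\R^n\times\R$ with the metric
\[
|dx|^2+R^2J^2d\sigma^2,\qquad J:=1+U/R^2 .
\]
We also use the coordinate $s=R\sigma$, and we put $H:=\{\sigma\le0\}$.

\begin{lemma}\label{le:manifold}
$\M_R$ is a Hadamard manifold with sectional curvature in $[-4\Lambda/(\tau R^2),0]$. The set $H$ is convex, and in the coordinates $(x,s)$ it is a Euclidean half-space.
\end{lemma}

\begin{proof}
The metric is complete because $J\ge1$. Consider the orthonormal coframe $\omega^i=dx^i$, $\omega^0=RJ\,d\sigma$. Its connection forms are $\omega^0_i=R\,\partial_iJ\,d\sigma$ and $\omega^i_j=0$. Its curvature forms are
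\[
\Omega^0_i=R\sum_j\partial_i\partial_jJ\,dx^j\wedge d\sigma,\qquad\Omega^i_j=0 .
\]
Every tangent $2$-plane has an orthonormal basis $u,v$ with $\omega^0(u)=0$. Its curvature is $-\omega^0(v)^2\,\nabla^2_xJ(u,u)/J$, so the bounds follow from \eqref{eq:U}.

Near $H$ we have $J=1$. Straight segments in $H$ are therefore geodesics, and geodesics between two points of $\M_R$ are unique.
\end{proof}

\subsection{The limiting iteration}

Let $T_0(x,w):=X_1^{-1}(X_1(x)+w)$ be the mirror step. Thus $z=T_0(x,w)$ means
\[
z+\nabla\Psi(z)=x+\nabla\Psi(x)+w .
\]
In the next lemma, tangent vectors are written in the coordinates $(x,\sigma)$.

\begin{lemma}\label{le:limit}
There is a map $T:\R^n\times\R^n\to\R^n$ with the following properties.
\begin{enumerate}
\item[(i)] Let $(x_R,w_R)\to(x,w)$ as $R\to\infty$. Then, for large $R$, the point $\Pj_H(\exp_{(x_R,0)}(w_R,1))$ of $\M_R$ has the form $(z_R,0)$, and $z_R\to T(x,w)$.
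\item[(ii)] If $\nabla\Psi$ is constant on the segment $[x,x+\tau w]$, then $T(x,w)=T_0(x,w)$.
\item[(iii)] If $\Lambda\tau\le1/4$, then $|T(x,w)-T_0(x,w)|\le4\Lambda\tau|w|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h=R^{-2}$, so that $J=1+hU$. The geodesic equations are
\begin{equation}\label{eq:geo}
\ddot x=J\,\nabla_xU\,\dot\sigma^2,\qquad
\ddot\sigma=-\frac hJ\bigl(2\ip{\nabla_xU}{\dot x}\dot\sigma+\partial_\sigma U\,\dot\sigma^2\bigr).
\end{equation}
Let $\Phi_h(x,w,r)$ be the position at time $1$ of the solution that starts at $(x,0)$ with velocity $(w,r)$. System \eqref{eq:geo} also makes sense for $h=0$. Its solutions then exist for all time, because $\nabla_xU$ is Lipschitz in $x$, uniformly in $\sigma$. By smooth dependence on parameters, $\Phi$ is defined and smooth in all variables near every point with $h=0$.

By \eqref{eq:U}, the curve $t\mapsto(X_{rt}(z),rt)$ solves \eqref{eq:geo} for $h=0$, with initial velocity $(0,r)$. Hence
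\[
\Phi_0(z,0,r)=(X_r(z),r),
\]
which is a diffeomorphism in $(z,r)$. Also $\Phi_0(x,w,1)=(\xi(1),1)$, where
\begin{equation}\label{eq:newton}
\xi''(\sigma)=\nabla_xU(\xi(\sigma),\sigma),\qquad\xi(0)=x,\quad\xi'(0)=w .
\end{equation}
Define $T(x,w):=X_1^{-1}(\xi(1))$.

To prove $(i)$, apply the implicit function theorem to the equation $\Phi_h(z,0,r)=\Phi_h(x_R,w_R,1)$. For large $R$ it has a solution $(z_R,r_R)$, and $(z_R,r_R)\to(T(x,w),1)$. The equation says that
\[
\exp_{(x_R,0)}(w_R,1)=\exp_{(z_R,0)}(0,r_R).
\]
Since $r_R>0$, the vector $(0,r_R)$ is an outer normal of $H$. By \eqref{eq:proj}, the projection is $(z_R,0)$.

Under the hypothesis of $(ii)$, put $\xi(\sigma)=x+\sigma w+A(\sigma)\nabla\Psi(x)$. For $0\le\sigma\le\tau$ this equals $X_\sigma(x+\sigma w)$, so \eqref{eq:U} shows that it solves \eqref{eq:newton} there. For $\sigma\ge\tau$, both sides of \eqref{eq:newton} vanish. Thus $\xi(1)=X_1(x)+w$.

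For $(iii)$, put $y(\sigma)=\xi(\sigma)-X_\sigma(x)$. Then $y(0)=0$, $y'(0)=w$ and $|y''|\le\Lambda\chi|y|$. With $m=\max_{[0,\tau]}|y'|$, we obtain $|y'-w|\le2\Lambda\tau m$ on $[0,1]$. Hence $m\le2|w|$ and $|y(1)-w|\le4\Lambda\tau|w|$. Finally, $X_1^{-1}$ is $1$-Lipschitz.
\end{proof}

\begin{theorem}\label{th:mirror}
Let $\varphi:\R^n\to\R$ be smooth, let $\Psi\ge0$ be smooth and convex with bounded Hessian, and let $\alpha>0$. Let $\{x_k\}$ be a mirror descent sequence, that is,
\[
x_{k+1}+\nabla\Psi(x_{k+1})=x_k+\nabla\Psi(x_k)-\alpha\nabla\varphi(x_k).
\]
For all $N\ge0$ and $\eta,\kappa>0$, there exist an $(n+1)$-dimensional Hadamard manifold with curvature in $[-\kappa,0]$, a convex subset $C$ isometric to $\R^n\times(-\infty,0]$, and a smooth $f$ of the form $\varphi(x)-Gs$ on $C$, such that \eqref{eq:pg} started at $(x_0,0)$ satisfies
\[
d(p_k,(x_k,0))\le\eta,\qquad k=0,\dots,N.
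\]
\end{theorem}

\begin{proof}
By Lemma~\ref{le:limit}$(iii)$ and induction, the first $N$ iterates of the map $x\mapsto T(x,-\alpha\nabla\varphi(x))$ from $x_0$ tend to $x_1,\dots,x_N$ as $\tau\to0$. Fix $\tau$ so that they are within $\eta/2$ of these points.

On $\M_R$ take $C=H$ and $f=\varphi(x)-Rs/\alpha$. At $(x,0)$, the vector $-\alpha\grad f$ equals $(-\alpha\nabla\varphi(x),1)$ in the coordinates $(x,\sigma)$. Let $R\to\infty$, and apply Lemma~\ref{le:manifold} and, inductively, Lemma~\ref{le:limit}$(i)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds in Dimension Three}\label{sec:three}

Multiplying both the metric and $f$ by $\eps^2$ leaves the iterates, $L$ and $G\sqrt\kappa$ unchanged. It multiplies distances by $\eps$, the gap $\Delta$ by $\eps^2$, and curvatures by $\eps^{-2}$. So we take $\eps=1$ in the proofs of this section.

\subsection{A zigzag}

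Let $0<\alpha<2/L$ and $N\ge0$. Choose
\begin{equation}\label{eq:params}
\mu\in[0,L),\quad\nu\in(0,1],\quad\theta\in(0,1/2]\qquad\text{with}\qquad(1+\alpha\mu N)\theta^2\le\nu/2 ,
\end{equation}
and put $\omega:=1-\alpha\mu/2\in(0,1]$. On $\R^2$ define
\[
\varphi(a,b):=\frac\mu2(a^2+b^2)-\frac{\omega+\nu}{\alpha\theta}\,b,\qquad
x_k:=\Bigl(\frac{(-1)^{k+1}}2,\ k\theta\Bigr),\qquad K:=\conv\{x_0,\dots,x_{N+1}\}.
\]
The steps $v_k:=x_{k+1}-x_k=((-1)^k,\theta)$ have length greater than $1$. Put $w_k:=-\alpha\nabla\varphi(x_k)$.

\begin{lemma}\label{le:kernel}
There are $\Psi$, $\Lambda$ and $\tau$ as in Section~\ref{sec:mirror}, with $\nabla\Psi$ bounded, such that $T(x_k,w_k)=x_{k+1}$ for $k=0,\dots,N$. If $\mu=0$ and $\nu=1$, one can take $\Lambda=64/\theta^2$ and $\tau=\theta^2/32$.
\end{lemma}

\begin{proof}
Let
\[
n_k:=w_k-v_k=\Bigl((-1)^{k+1}\omega,\ \frac{\omega+\nu}\theta-(1+\alpha\mu k)\theta\Bigr).
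\]
For all $j,k\le N$, condition \eqref{eq:params} gives
\begin{equation}\label{eq:mono}
\ip{n_k}{v_j}=\omega-(-1)^{j+k}\omega+\nu-(1+\alpha\mu k)\theta^2\ge\nu/2 .
\end{equation}
Thus $\ip{n_k}{x_j-x_k}$ is at most $0$ for $j\le k$ and at least $\nu/2$ for $j>k$.

Choose a smooth $\psi:\R\to[0,\infty)$ with $\psi=0$ on $(-\infty,\nu/8]$, $\psi'=1$ on $[3\nu/8,\infty)$ and $0\le\psi''\le8/\nu$. Put
\[
\Psi(x):=\sum_{k=0}^N\psi(\ip{n_k}{x-x_k}).
\]
This function is convex and nonnegative, and its first and second derivatives are bounded. Let $m$ be the largest of the numbers $|n_k|$ and $|w_k|$, $k\le N$. For $j\le N+1$,
\[
\nabla\Psi(x)=\sum_{k<j}n_k\qquad\text{whenever }|x-x_j|\le\nu/(8m).
\]
Hence $X_1(x_{k+1})-X_1(x_k)=v_k+n_k=w_k$. With $\tau=\min\{1/2,\nu/(8m^2)\}$, Lemma~\ref{le:limit}$(ii)$ gives $T(x_k,w_k)=x_{k+1}$.

Now let $\mu=0$ and $\nu=1$. Then $|n_k|\le|w_k|=2/\theta$, so $\tau=\theta^2/32$. The vector $n_k$ depends only on the parity of $k$. By \eqref{eq:mono}, the arguments of $\psi$ in two terms of equal parity differ by at least $1$. So at each point at most one term of each parity has a nonzero Hessian, and $\|\nabla^2\Psi\|\le2\cdot8\cdot4/\theta^2$.
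\end{proof}

Let $\M_R$ be built from these data. For $r>0$, let $K_r$ be the closed $r$-neighborhood of $K$. In the coordinates $(x,s)$ put
\[
C:=K_r\times[-r,0]\subset H,\qquad p_0:=(x_0,0).
\]
The set $C$ is compact and convex, and it has nonempty interior.

\begin{lemma}\label{le:zigzag}
Fix the data above and $r>0$. For all large $R$ there is a smooth $f:\M_R\to\R$ such that:
\begin{enumerate}
\item[(i)] $\|\hess f\|\le L$ on all of $\M_R$, and $\hess f=\mu I$ on $C$;
\item[(ii)] $\Delta=\varphi(x_0)-\min_{K_r}\varphi$, and $\alpha\max_C\|\grad f\|=R+O(1)$ as $R\to\infty$;
\item[(iii)] the iterates \eqref{eq:pg} satisfy $d_k>1$ for $k=0,\dots,N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=(x,s)$. Near $C$, the function will be
\[
F(u):=\varphi(x)+\frac\mu2s^2-\frac R\alpha s=\frac\mu2|u|^2+\ip\ell u ,
\]
where $|\ell|\le2R/\alpha$ for large $R$. Since $F\ge\varphi(x)$ for $s\le0$, this gives $(ii)$ and the second part of $(i)$.

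At $(x,0)$ we have $-\alpha\grad F=(-\alpha\nabla\varphi(x),1)$ in the coordinates $(x,\sigma)$. Each $x_k$, $k\le N+1$, is interior to $K_r$. Moreover, $\Pj_C(y)=\Pj_H(y)$ whenever $\Pj_H(y)\in C$. By Lemmas~\ref{le:limit}$(i)$ and~\ref{le:kernel} and induction, $p_k\to(x_k,0)$ as $R\to\infty$ for $k\le N+1$. This gives $(iii)$.

It remains to extend $F$. Choose a smooth $q:[0,\infty)\to\R$ with $|q''|\le1$ that equals $t^2/2$ on $[0,1]$ and is constant on $[3,\infty)$. Choose a smooth $\vartheta$ on $\R^3$ that equals $1$ on the unit ball and vanishes outside the ball of radius $3$. For $B\ge1$ put
\[
f(u):=\mu B^2R^2\,q\Bigl(\frac{|u|}{BR}\Bigr)+\ip\ell u\,\vartheta\Bigl(\frac u{BR}\Bigr).
\]
For large $R$, this agrees with $F$ near $C$. Its Euclidean Hessian has norm at most $\mu+c_0/(\alpha B)$, where $c_0$ depends only on $\vartheta$. Fix $B$ so that this number is less than $L$. The Euclidean gradient of $f$ is $O(R)$, and it vanishes for $|u|\ge3BR$.

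Since $\nabla\Psi$ is bounded, so is $\nabla_xU$. The Moreau envelope in the definition of $U$ lies between $0$ and $\Psi(x)$, and its $\sigma$-derivative is $-A'|\nabla\Psi(z)|^2/2$. Hence $\partial_\sigma U=O(1+|x|)$. On the ball $|u|\le3BR$ we obtain
\[
\nabla_xJ=R^{-2}\nabla_xU=O(R^{-2}),\qquad\partial_sJ=R^{-3}\partial_\sigma U=O(R^{-2}),\qquad J=1+O(R^{-1}).
\]
The Christoffel symbols of $|dx|^2+J^2ds^2$ are thus $O(R^{-2})$ on this ball. So the Riemannian and Euclidean Hessians of $f$ differ by $O(R^{-1})$ everywhere, as bilinear forms. Since $J\ge1$, we conclude that $\|\hess f\|\le L$ for large $R$.
\end{proof}

\subsection{The sharp dependence on curvature}

The next theorem matches Proposition~\ref{pr:convex}.

\begin{theorem}\label{th:zeta}
Let $0<\alpha\le1/L$, $\zeta\ge1$, $\Delta_0>0$ and $0<\eps\le D/2$, and put
\[
Q:=\min\{\alpha\Delta_0/\eps^2,\ \sqrt\zeta D/\eps\}.
\]
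There exist $\kappa,G\ge0$ with $1+\alpha G\sqrt\kappa\le\zeta$, a three-dimensional Hadamard manifold with curvature in $[-\kappa,0]$, a compact convex set $C$ with nonempty interior and $\diam C\le D$, a smooth $f$, and $p_0\in C$ with the following properties.
\begin{enumerate}
\item[(i)] $\grad f$ is $L$-Lipschitz on the whole manifold.
\item[(ii)] $f$ is convex on $C$, $\|\grad f\|\le G$ on $C$, and $\Delta\le\Delta_0$.
\item[(iii)] Each of the first $\lfloor Q/20\rfloor$ steps of \eqref{eq:pg} has length at least $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eps=1$ and $m=\lfloor Q/20\rfloor$. If $m=0$, take a constant function on $\R^3$. Assume that $m\ge1$.

If $\zeta<400$, then $m<D$. Take $\M=\R^3$ and $\kappa=0$, with $C=[0,m]\times[-r,r]^2$ for a small $r$. Let $f(u)=-u_1/\alpha$ and $p_0=0$. There are $m$ unit steps, and $\Delta=m/\alpha\le\Delta_0$.

If $\zeta\ge400$, apply Lemma~\ref{le:zigzag} with $N=m-1$, $\mu=0$, $\nu=1$ and $\theta=10/\sqrt\zeta$. These values satisfy \eqref{eq:params}. Since $m\theta\le D/2$ and $1\le D/2$,
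\[
\diam K\le\sqrt{1+m^2\theta^2}<D,\qquad\varphi(x_0)-\min_K\varphi=2m/\alpha<\Delta_0 .
\]
For small $r$ we therefore have $\diam C\le D$ and $\Delta\le\Delta_0$. By Lemmas~\ref{le:manifold} and~\ref{le:kernel}, we may take $\kappa=8192/(\theta^4R^2)$. Let $G=\max_C\|\grad f\|$. As $R\to\infty$,
\[
1+\alpha G\sqrt\kappa\ \longrightarrow\ 1+\sqrt{8192}\,\theta^{-2}<100\,\theta^{-2}=\zeta .\qedhere
\]
\end{proof}

\subsection{The exact constant}

The following computation is also used in Section~\ref{sec:spd}.

\begin{lemma}\label{le:polygon}
Let $0<\alpha<2/L$ and $\varphi_0(a,b):=La^2/2-\Gamma b$. Let $\Pi$ be the convex hull of the points $\pi_k:=((-1)^{k+1}/2,\,k)$, $0\le k\le N+1$. Then $\varphi_0(\pi_0)-\min_\Pi\varphi_0=N\Gamma+\Gamma_*$.
\end{lemma}

\begin{proof}
Every point of $\Pi$ lies on or vertically below the edge $[\pi_N,\pi_{N+1}]$. Since $\Gamma>0$, the minimum is attained on this edge. Now $\varphi_0(\pi_0)-\varphi_0(\pi_N)=N\Gamma$, and
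\[
\varphi_0(\pi_N)-\varphi_0((1-s)\pi_N+s\pi_{N+1})=s/\alpha-Ls^2/2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:exact}
Let $0<\alpha<2/L$, $N\ge0$, $\eta\in(0,1)$ and $\eps,\kappa>0$. There exist a three-dimensional Hadamard manifold with curvature in $[-\kappa,0]$, a compact convex set $C$ with nonempty interior, a point $p_0\in C$, and a smooth $f$ with globally $L$-Lipschitz gradient, with the following properties. On $C$ we have $\hess f=\mu I$ for some $\mu\in[(1-\eta)L,L]$, and the iterates \eqref{eq:pg} satisfy
\begin{equation}\label{eq:exact}
\min_{0\le k\le N}d_k\ge\eps,\qquad\diam C\le(1+\eta)\eps,\qquad\Delta\le(N\Gamma+\Gamma_*+\eta)\,\eps^2 .
\end{equation}
Hence Proposition~\ref{pr:general} is sharp, and for $\alpha\le1/L$ so is \eqref{eq:source}.
\end{theorem}

\begin{proof}
Let $\eps=1$. The map $(a,b)\mapsto(a,\theta b)$ takes $\Pi$ onto $K$, and
\[
\varphi(a,\theta b)=\frac\mu2a^2+\frac\mu2\theta^2b^2-\frac{\omega+\nu}\alpha\,b .
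\]
Let $\mu\uparrow L$ and $\nu,\theta\to0$, subject to \eqref{eq:params}. This function tends to $\varphi_0$ uniformly on $\Pi$, and $\diam K\to1$. By Lemma~\ref{le:polygon}, we can fix $\mu,\nu,\theta$, and then $r$, so that the last two inequalities in \eqref{eq:exact} hold. Now take $R$ large in Lemmas~\ref{le:manifold} and~\ref{le:zigzag}.
\end{proof}

For $\alpha\le1/L$, these examples have $D\le2\eps$ and $\alpha\Delta/\eps^2=O(N)$. On a surface or a hyperbolic space, Theorem~\ref{th:surf} would allow only $O(\log N)$ steps of length $\eps$ with such data. Here there are $N+1$.

\begin{remark}
Theorem~\ref{th:exact} has no Euclidean analogue, even without convexity or a bound on the diameter. Let $\nabla f$ be $L$-Lipschitz on $\R^n$ and $\alpha=1/L$. Put $v=p_{k+1}-p_k$ and $g=\nabla f(p_{k+1})-\nabla f(p_k)$. The interpolation inequality \cite[Theorem~1]{AKZ} can be written as
\[
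f(p_k)-f(p_{k+1})\ge-\ip{\nabla f(p_k)}v-\frac L2|v|^2+\frac L4|v-g/L|^2 .
\]
By Lemma~\ref{le:basic} and nonexpansiveness of $\Pj_C$, the right side is at least $Ld_k^2/2+Ld_{k+1}^2/4$. So the denominator $(N+1)L/2$ in \eqref{eq:source} improves to $(3N+2)L/4$, as in the unconstrained result of \cite{AKZ}.
\end{remark}

\begin{remark}
The Barzilai--Borwein rule of \cite{FGGL} does not prevent the zigzag. Apply Lemma~\ref{le:zigzag} with $\alpha=\mu=1$ and $L\in(1,2)$, and suppose that $t_{\min}\le1\le t_{\max}$. Since $C$ is flat and $\hess f=I$ on $C$, that rule returns $t_k=1$ for all $k$. If $\rho\le1/2$ and $\bar\lambda_k=1$, then \eqref{eq:armijo} accepts the full step. The backtracking method then generates exactly the iterates of the lemma.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds on the SPD Manifold}\label{sec:spd}

On $\mathbb P^3$ the metric is fixed, so we need another mechanism. The feasible set will be a polygon of diagonal matrices. At large scale, a small off-diagonal entry of the gradient blocks one direction of motion within the polygon. We switch this entry from one iterate to the next.

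\subsection{Blocking a direction}

For $\theta\in(0,1/2)$, let $V\subset\R^3$ be the plane with the orthonormal basis
\[
E_1:=\sqrt{1-3\theta^2}\,\frac{(1,1,1)}{\sqrt3}-\sqrt3\,\theta\,\frac{(1,0,-1)}{\sqrt2},\qquad E_2:=\frac{(1,-2,1)}{\sqrt6}.
\]
Put $m_0:=(1,-1,0)/\sqrt2$ and $m_1:=(0,-1,1)/\sqrt2$. The orthogonal projection of $m_i$ onto $V$ is $\frac{\sqrt3}2(E_2-(-1)^i\theta E_1)$. Its squared norm is at least $3/4$, and
\[
V_i:=V\cap m_i^\perp=\R\bigl((-1)^iE_1+\theta E_2\bigr),\qquad i=0,1 .
\]

\begin{lemma}\label{le:block}
Let $i\in\{0,1\}$. Let $Y_S\to Y$ as $S\to\infty$ be symmetric $3\times3$ matrices whose off-diagonal entries vanish outside the positions $(i+1,i+2)$ and $(i+2,i+1)$. Suppose that $Y_{i+1,i+2}\ne0$ and that the diagonal $w$ of $Y$ belongs to $V$. Then
\[
S^{-2}d^2\bigl(\Exp(SY_S),\Exp(S\diag u)\bigr)
\]
converges locally uniformly in $u\in\R^3$ to a continuous function. The unique minimizer of this function on $V$ is the orthogonal projection of $w$ onto $V_i$.
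\end{lemma}

\begin{proof}
We treat $i=0$; the other case is identical. Write $m=m_0$ and $\varrho=(\ip mw^2+2Y_{12}^2)^{1/2}$. The upper $2\times2$ block of $Y$ has the eigenvalues $(w_1+w_2)/2\pm\varrho/\sqrt2$. Both coordinates of its leading eigenvector are nonzero. So each of the first two diagonal entries of $\Exp(SY_S)$ equals $\exp\{S((w_1+w_2)/2+\varrho/\sqrt2+o(1))\}$.

Consider the upper block of $\Exp(-S\diag u/2)\Exp(SY_S)\Exp(-S\diag u/2)$. Its largest eigenvalue lies between half its trace and its trace. Its determinant is $\exp\{S(w_1+w_2-u_1-u_2+o(1))\}$. Hence the logarithms of its eigenvalues, divided by $S$, tend uniformly in $u$ to
\[
\frac{w_1+w_2-u_1-u_2}2\pm\frac{\varrho+|\ip mu|}{\sqrt2}.
\]
For the third eigenvalue of the full matrix, the corresponding limit is $w_3-u_3$. Adding the three squares gives the limit function
\[
|w-u|^2+2\ip mw\ip mu+2\varrho\,|\ip mu|+\text{const}.
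\]

Write the projection of $m$ onto $V$ as $c\hat m$, with $|\hat m|=1$, $c>0$ and $c^2\ge3/4$. Decompose $w=w^\circ+y\hat m$ and $u=u^\circ+\xi\hat m$, with $w^\circ,u^\circ\in V_0$. Up to a constant, the limit function on $V$ is
\[
|w^\circ-u^\circ|^2+\xi^2-2(1-c^2)y\xi+2\varrho c|\xi| .
\]
Since $\varrho\ge c|y|$ and $c^2\ge1/2$, this is at least $|w^\circ-u^\circ|^2+\xi^2$. It vanishes at $u=w^\circ$.
\end{proof}

Fix $N\ge0$, $t>0$, $\lambda\in(0,1]$ and $\mu\in(0,L)$ such that $c:=1/t-\mu\lambda/2>0$. On $\R^3$ put
\[
\phi(x):=\frac\mu2|x|^2-\frac c\theta\ip{E_2}x .
\]
Note that $\nabla\phi(x)\in V$ for $x\in V$. Start from $x_0:=-\lambda E_1/2$. Let $v_k$ be the orthogonal projection of $-t\nabla\phi(x_k)$ onto $V_{k\bmod2}$, and set $x_{k+1}:=x_k+\lambda v_k$. Write $x_k=a_kE_1+\theta b_kE_2$ and $v_k=s_k((-1)^kE_1+\theta E_2)$. Then
\[
s_k=\frac{t\,(c-(-1)^k\mu a_k-\mu\theta^2b_k)}{1+\theta^2},\qquad a_{k+1}=a_k+(-1)^k\lambda s_k,\qquad b_{k+1}=b_k+\lambda s_k .
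\]
By induction on $k$, as $\theta\to0$,
\begin{equation}\label{eq:theta}
s_k\to1,\qquad(a_k,b_k)\to\Bigl(\frac{(-1)^{k+1}\lambda}2,\ k\lambda\Bigr),\qquad\phi(aE_1+\theta bE_2)\to\frac\mu2a^2-cb ,
\end{equation}
where the last limit is locally uniform in $(a,b)$. Take $\theta$ so small that $s_0,\dots,s_N>0$. The points $x_0,\dots,x_N$ are then distinct. Put
\[
K:=\conv\{x_k,\ x_k+v_k:\ k\le N\},\qquad\iota_S(x):=\Theta(Sx,0),\qquad C:=\iota_S(K).
\]
The map $\iota_S$ multiplies distances by $S$, and $C$ is compact and convex.

\begin{lemma}\label{le:spd}
Let $\delta>0$. For each $S>0$ there is a smooth $f:\mathbb P^3\to\R$ with $f\circ\iota_S=S^2\phi$ and $\|\hess f-\mu I\|\le\delta$ on $C$, such that the following holds. Run \eqref{eq:relaxed} from $p_0=\iota_S(x_0)$ with $t_k=t$ and $\lambda_k=\lambda$. Then, as $S\to\infty$,
\[
\iota_S^{-1}(p_k)\to x_k,\qquad\iota_S^{-1}(z_k)\to x_k+v_k,\qquad k=0,\dots,N.
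\]
\end{lemma}

\begin{proof}
Choose smooth compactly supported functions $\chi_0,\chi_1$ on $\R^3$ with the following property: near each $x_k$, $k\le N$, the function $\chi_{k\bmod2}$ equals $1$ and the other one vanishes. Define
\[
f(\Theta(Sx,SW)):=S^2\Bigl(\phi(x)+\frac\mu2\|W\|_F^2+\nu\chi_0(x)W_{12}+\nu\chi_1(x)W_{23}\Bigr).
\]
By Section~\ref{sec:prelspd}, $\hess f=\mu I+O(\nu)$ on $C$, uniformly in $S$. Fix $\nu>0$ small enough to give the required bound.

We argue by induction on $k$. Suppose that $p_k=\iota_S(x^S)$ with $x^S\to x_k$. For large $S$,
\[
\exp_{p_k}(-t\grad f(p_k))=p_k^{1/2}\Exp(SY_S)\,p_k^{1/2},
\]
where $Y_S$ has diagonal $-t\nabla\phi(x^S)$. Its only nonzero off-diagonal entries equal $-t\nu/2$, and they occupy the positions required by Lemma~\ref{le:block} for $i=k\bmod2$.

Congruence by $p_k^{-1/2}$ takes $\iota_S(x)$ to $\Exp(S\diag(x-x^S))$. Thus $\iota_S^{-1}(z_k)$ minimizes
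\[
S^{-2}d^2\bigl(\Exp(SY_S),\Exp(S\diag(x-x^S))\bigr)
\]
over $x\in K$. By Lemma~\ref{le:block}, these functions converge uniformly on $K$ to a continuous function whose unique minimizer is $x_k+v_k\in K$. Hence $\iota_S^{-1}(z_k)\to x_k+v_k$. Geodesics in $C$ are images of segments, so $\iota_S^{-1}(p_{k+1})\to x_{k+1}$.
\end{proof}

\subsection{Constant step size}

\begin{theorem}\label{th:spd}
Let $0<\alpha<2/L$, $N\ge0$ and $\eta\in(0,1)$. For every sufficiently large $\eps$, there exist a compact convex set $C\subset\mathbb P^3$, a point $p_0\in C$ and a smooth $f$ with $(1-\eta)LI\preceq\hess f\preceq LI$ on $C$, such that the iterates \eqref{eq:pg} satisfy \eqref{eq:exact}.
\end{theorem}

\begin{proof}
Take $t=\alpha$ and $\lambda=1$, so that \eqref{eq:relaxed} is \eqref{eq:pg}. Let $\theta\to0$ and then $\mu\uparrow L$. By \eqref{eq:theta} and Lemma~\ref{le:polygon},
\[
|v_k|\to1,\qquad\diam K\to1,\qquad\phi(x_0)-\min_K\phi\to N\Gamma+\Gamma_* .
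\]
So we can fix $\mu\in((1-\eta)L,L)$, $\theta$ and a positive $\eps_0<\min_{k\le N}|v_k|$ such that
\[
\diam K\le(1+\eta)\eps_0,\qquad\phi(x_0)-\min_K\phi\le(N\Gamma+\Gamma_*+\eta)\eps_0^2 .
\]
Apply Lemma~\ref{le:spd} with a small $\delta$ and $S=\eps/\eps_0$.
\end{proof}

\subsection{Backtracking step size}

Fix $L$ and the parameters $\rho,\beta,t_{\min},t_{\max},\lambda^\star$. Let ${\cal W}_N$ be the supremum of
\[
\frac1\Delta\min_{0\le k\le N}d^2(p_k,z_k)
\]
over all Hadamard manifolds, all problems satisfying {\bf (A1)} with $\Delta>0$, and all admissible choices of $t_k$ and $\bar\lambda_k$.

\begin{theorem}\label{th:back}
We have $\lim_{N\to\infty}N\,{\cal W}_N=1/c_*$. The limit is unchanged if the supremum is restricted to compact sets $C\subset\mathbb P^3$, to objectives that are strongly convex on $C$, and to constant sequences $t_k$ and $\bar\lambda_k$.
\end{theorem}

\begin{proof}
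Proposition~\ref{pr:back} gives $(N+1){\cal W}_N\le1/c_*$. For the converse, put $t=t_{\max}$ and fix $\lambda=\beta^\ell\bar\lambda\in{\cal A}$, with $\ell$ and $\bar\lambda$ as in the definition of ${\cal A}$. Let $\mu$ be slightly smaller than
\[
\mu_\lambda:=\min\Bigl\{L,\ \frac{2(1-\rho)}{\lambda t}\Bigr\}.
\]
Then $c=1/t-\mu\lambda/2>\rho/t>0$. The number $\hat s:=2(1-\rho)/(\mu t)$ is slightly larger than $\max\{\lambda_c,\lambda\}$. Thus $\lambda<\hat s$, and $\hat s<\lambda/\beta$ if $\ell\ge1$.

Consider the run in Lemma~\ref{le:spd} with $\delta<\min\{\mu,L-\mu\}$. Write $p_k=\iota_S(x)$ and $z_k=\iota_S(x+v)$. Since $\phi$ is quadratic, \eqref{eq:armijo} holds exactly when
\[
s\le\frac{2(1-\rho)\ip{-\nabla\phi(x)}v}{\mu|v|^2}.
\]
The vector $v_k$ is an orthogonal projection of $-t\nabla\phi(x_k)$, so $\ip{-t\nabla\phi(x_k)}{v_k}=|v_k|^2$. The threshold above therefore tends to $\hat s$ as $S\to\infty$. For large $S$, the line search started at $\bar\lambda$ thus returns $\lambda$ at each iteration $k\le N$. Up to that iteration, the run is a run of the backtracking method.

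Let $S\to\infty$ and then $\theta\to0$. By \eqref{eq:theta}, the limiting polygon lies in $\{b\le N\lambda+1\}$. Hence
\[
{\cal W}_N\ge\bigl(\mu\lambda^2/8+c(N\lambda+1)\bigr)^{-1},\qquad\text{and so}\qquad\liminf_{N\to\infty}N\,{\cal W}_N\ge\frac1{c\lambda}.
\]
As $\mu\uparrow\mu_\lambda$, we have $c\lambda\to\max\{\rho\lambda/t,\ \lambda/t-L\lambda^2/2\}$. Optimizing over $\lambda\in{\cal A}$ completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}

For $\alpha\le1/L$, the bound \eqref{eq:source} of \cite{FGGL} cannot be improved on general Hadamard manifolds. Strong convexity, perfect conditioning on $C$, a small feasible set and small curvature do not help, even together. For convex problems, what helps is a bound on the product $\alpha G\sqrt\kappa$, whose effect we determined up to absolute constants. Dimension two or constant curvature also helps, since the dependence on the initial gap is then at most logarithmic. For the backtracking method, we found the exact asymptotic constant.

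Two questions remain open. We do not know whether the logarithm in Theorem~\ref{th:surf} is necessary. We also do not know whether the factor $\sqrt\zeta$ is necessary on $\mathbb P^3$ for short steps, since our examples there need $\eps$ to be large.

\end{document}
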